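\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\BX}{\bm{X}}
\newcommand{\BU}{\bm{U}}
\newcommand{\BY}{\bm{Y}}
\newcommand{\BZ}{\bm{Z}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
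\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Indefinite Stochastic Linear-Quadratic Control with Random Coefficients:
A Short Proof of the Closed-Loop Representation under Uniform Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a finite-horizon stochastic linear-quadratic control problem in a Brownian filtration, with bounded random coefficients and bounded, possibly indefinite, random weights. Sun, Xiong, and Yong showed that if the cost is uniformly convex in the control, then the stochastic Riccati equation is solvable and represents the unique optimal control as a state feedback. We give a short proof that needs only textbook stochastic calculus. The invertibility of the optimal state matrix is deduced from an $L^2$-bound and the martingale representation theorem, and the uniform positivity of $R+D^\top PD$ from one explicit test feedback. One clause of the original theorem has to be corrected. We prove that the Riccati solution is unique among the strongly regular solutions whose feedback produces square-integrable controls, and we show by a scalar example that uniqueness is false without the square-integrability requirement.

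\medskip
\noindent{\bf Keywords.} stochastic linear-quadratic control, random coefficient, stochastic Riccati equation, uniform convexity, closed-loop representation, non-uniqueness.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93E20, 60H10.

\section{Introduction}\label{sec:intro}

Let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\dbP)$, let $\dbF=\{\cF_t\}_{t\ge0}$ be its augmented natural filtration, and fix $T>0$. An {\it initial pair} $(\tau,\xi)$ consists of a stopping time $\tau$ with values in $[0,T]$ and a square-integrable, $\cF_\tau$-measurable random vector $\xi$ in $\dbR^n$. The set of initial pairs is denoted by $\cD$. The {\it state equation} is the stochastic differential equation (SDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=(AX+Bu)ds+(CX+Du)dW(s),\quad s\in[\tau,T],\\
X(\tau)&=\xi .
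\end{aligned}\right.
\end{equation}
The {\it control} $u$ belongs to the Hilbert space $\cU[\tau,T]$ of progressively measurable $\dbR^m$-valued processes with $\|u\|^2=\E\int_\tau^T|u|^2ds<\infty$. With $\ell(x,u)=\lan Qx,x\ran+2\lan Sx,u\ran+\lan Ru,u\ran$, the {\it cost functional} is
$$
J(\tau,\xi;u)=\E[L(\tau,\xi;u)],\qquad L(\tau,\xi;u)=\lan GX(T),X(T)\ran+\int_\tau^T\ell(X,u)ds .
$$
Write $\dbS^n$ for the symmetric $n\times n$ matrices. Two assumptions are in force in the whole paper.
\begin{itemize}[leftmargin=1.2cm]
\item[\bf(A1)] $A,C$ (with values in $\dbR^{n\times n}$) and $B,D$ (in $\dbR^{n\times m}$) are bounded progressively measurable processes.
\item[\bf(A2)] $Q$ (in $\dbS^n$), $S$ (in $\dbR^{m\times n}$), and $R$ (in $\dbS^m$) are bounded progressively measurable processes, and $G$ (in $\dbS^n$) is a bounded $\cF_T$-measurable random matrix.
\end{itemize}

{\bf Problem (SLQ).} Given $(\tau,\xi)\in\cD$, minimize $J(\tau,\xi;u)$ over $u\in\cU[\tau,T]$.

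\medskip
A minimizer is called an (open-loop) {\it optimal control}, and the infimum is denoted by $V(\tau,\xi)$. In place of sign conditions on the weights, one assumes {\it uniform convexity}: for some $\delta>0$,
\begin{equation}\label{UC}
J(0,0;u)\ge\delta\|u\|^2,\qquad\forall u\in\cU[0,T].
\end{equation}
For a pair $(P,\Lambda)$ of $\dbS^n$-valued processes, put
\begin{gather*}
\hQ=PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q,\\
\hS=B^\top P+D^\top PC+D^\top\Lambda+S,\qquad \hR=R+D^\top PD .
\end{gather*}
The {\it stochastic Riccati equation} (SRE) of the problem is
\begin{equation}\label{SRE}
dP(t)=\big(\hS^\top\hR^{-1}\hS-\hQ\big)dt+\Lambda\,dW(t),\quad t\in[0,T];\qquad P(T)=G.
\end{equation}

The solvability of \eqref{SRE} is a question of Bismut \cite{Bismut}. Tang \cite{Tang03} settled it under the {\it standard condition}
\begin{equation}\label{standard}
G\ge0,\quad Q\ge0,\quad S=0,\quad R\ge\delta I_m .
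\end{equation}
Du \cite{Du} allowed indefinite weights, provided that the SRE has a strict subsolution. Sun, Xiong, and Yong \cite[Theorem 6.1]{SXY} then proved that \eqref{UC} alone gives a solution with $\hR$ uniformly positive definite, and that the optimal control is $u^*=-\hR^{-1}\hS X^*$. Their theorem is the subject of this paper.

The proofs known to us follow one of two routes. The first sets $P=\BY\BX^{-1}$, where the columns of $\BX$ and $\BY$ are the optimal states and adjoint processes issued from a basis of $\dbR^n$. The difficulty is to show that $\BX$ never becomes singular. Following \cite{Tang03}, Du \cite{Du} solves the SRE up to the first singular time, estimates $\Lambda$ there, and inverts the closed-loop flow. This needs a lower bound for $\hR$ in advance, which \eqref{UC} does not directly supply. In \cite{SXY}, one first constructs the value process, proves its left-continuity with the help of a Lyapunov equation, and develops a theory of stopped problems. Invertibility then follows by comparing two stopped problems with different terminal weights.

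The second route is dynamic programming, introduced for this equation by Tang \cite{Tang15}. Ding, Wen, Xiong, and Zhang \cite{DWXZ} recently carried it out under \eqref{UC}, allowing Poisson jumps. See also Ma, Liu, and Meng \cite{MLM}, the parallel work of Ma and Meng described in \cite[Section 1.4]{DWXZ}, and Zhang, Yang, and Meng \cite{ZYM} for degenerate problems. On this route one aggregates the conditional values into a semimartingale, applies the Doob--Meyer decomposition, and identifies the finite-variation part. The bound on $\hR$ comes from spike variations or from an auxiliary problem.

We take the first route and shorten it by two observations.
\begin{itemize}
\item The invertibility of $\BX$ follows from the $L^2$-bound on optimal controls alone. If stopping times $\tau_k$ increase to the first singular time $\theta$, then $\BX(\theta)\BX(\tau_k)^{-1}-I_n$ is a sum of integrals of $L^2$-bounded integrands over shrinking intervals. So it tends weakly to zero, and this forces $\BX(\theta)$ to have full range (Theorem \ref{thm:inv}). No information on the value process or on the SRE is used.
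\item The bound $\hR\ge\delta I_m$ follows by testing \eqref{UC} with a feedback in which the perturbation dominates the optimal part pointwise (Lemma \ref{lem:pos}). No small-time estimate or second control problem is used.
\end{itemize}
The rest consists of the Riesz representation theorem and It\^o's formula. The formula $P=\BY\BX^{-1}$ and the Hilbert space treatment of the cost are well known \cite{Bismut,ChenYong,Tang03,SXY}, and our estimate of $\Lambda$ is that of \cite[Lemma 4.1]{Du}. We prove these steps in full.

Our statement differs from that of \cite{SXY} in one respect, and necessarily so. Theorems 6.1 and 6.3 of \cite{SXY} assert that the solution of \eqref{SRE} is unique, whereas the proofs in the arXiv version address only existence. {\it As stated, this uniqueness assertion is false.} In Example \ref{ex}, (A1), (A2), and \eqref{UC} hold, and there are two solutions with $P$ bounded, $\Lambda$ square-integrable, and $\hR\ge\frac12$. We prove all the other assertions of \cite[Theorem 6.1]{SXY} under the original hypotheses. We also prove that exactly one solution has all the properties listed there, and that it is the largest one. This form of uniqueness already appears in \cite{DWXZ,MLM}. We know of no earlier example showing that the restriction is needed; the question of additional solutions was raised in \cite[Remark 3.4]{Du}.

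Section \ref{sec:pre} lists the standard facts that we use, and Section \ref{sec:hilbert} solves the open-loop problem. The main theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:example} contains the example, and Section \ref{sec:remarks} some final comments.

\section{Preliminaries}\label{sec:pre}

Matrices carry the inner product $\lan M,N\ran=\tr(M^\top N)$ and its norm $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis of $\dbR^n$. Relations between integrands hold $dt\otimes d\dbP$-a.e., and $\inf\varnothing=\infty$. The letter $K$ denotes a constant that may change from line to line. It depends only on $T$, $\delta$, the dimensions, and the bounds in (A1)--(A2), and never on the initial pair.

To a state-control pair $(X,u)$ on $[\tau,T]$ we attach the {\it adjoint equation}
\begin{equation}\label{adjoint}
dY(s)=-\big(A^\top Y+C^\top Z+QX+S^\top u\big)ds+Z\,dW(s),\qquad Y(T)=GX(T).
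\end{equation}
The next lemma is textbook material. For (i) see \cite[Theorem 3.1.1]{PR}, and for (ii) and (iii) see \cite[Chapters 1 and 7]{YZ}. A random initial time is reduced to time $0$ by considering $X-\xi$ and setting the coefficients equal to zero before $\tau$.

\begin{lemma}\label{lem:std}
\begin{enumerate}[\rm(i)]
\item Let $b(s,x)$ and $\sigma(s,x)$ be progressively measurable. Suppose that their norms at $x=0$ and their Lipschitz constants in $x$ are at most $\gamma(s)$, where $\gamma$ is progressively measurable and $\int_0^T\gamma^2ds<\infty$ a.s. Then for each $(\tau,\xi)\in\cD$, the equation $dX=b(s,X)ds+\sigma(s,X)dW$, $X(\tau)=\xi$, has a unique continuous adapted solution on $[\tau,T]$.
\item For $(\tau,\xi)\in\cD$ and $u\in\cU[\tau,T]$, equations \eqref{state} and \eqref{adjoint} have unique square-integrable adapted solutions, and
$$
\E\Big[\sup_{\tau\le s\le T}\big(|X(s)|^2+|Y(s)|^2\big)+\int_\tau^T|Z|^2ds\Big]\le K\big(\E|\xi|^2+\|u\|^2\big).
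$$
\item Every square-integrable $\cF_T$-measurable random matrix $H$ equals $\E H+\int_0^Th\,dW$ for some progressively measurable $h$ with $\E\int_0^T|h|^2ds<\infty$.
\end{enumerate}
\end{lemma}

It is convenient to write the SRE in a form that contains no inverse:
\begin{equation}\label{SRE2}
dP=\big(\Theta^\top\hR\Theta-\hQ\big)dt+\Lambda\,dW,\qquad \hS+\hR\Theta=0,\qquad P(T)=G.
\end{equation}
If $\hR$ is invertible, this is \eqref{SRE} together with $\Theta=-\hR^{-1}\hS$. By a solution of \eqref{SRE2} we mean a progressively measurable triple $(P,\Lambda,\Theta)$ in which $P,\Lambda$ are symmetric, $P$ is bounded and continuous, and $\int_0^T(|\Lambda|^2+|\Theta|^2)dt<\infty$ a.s. The usual completion of squares takes the following form. It does not require \eqref{UC}.

\begin{lemma}\label{lem:square}
Let $(P,\Lambda,\Theta)$ solve \eqref{SRE2}. Let $X$ be the state corresponding to $(\tau,\xi)\in\cD$ and $u\in\cU[\tau,T]$, put $v=u-\Theta X$, and let $\rho$ be a stopping time with $\tau\le\rho\le T$. If either $\hR\ge0$ or $\E\int_\tau^\rho|v|^2ds<\infty$, then
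\begin{equation}\label{square}
\E\Big[\lan P(\rho)X(\rho),X(\rho)\ran+\int_\tau^\rho\ell(X,u)ds\Big]
=\E\lan P(\tau)\xi,\xi\ran+\E\int_\tau^\rho\lan\hR v,v\ran ds .
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $\lan PX,X\ran+\int_\tau^\cdot\ell(X,u)ds$ is
$$
\lan\Theta^\top\hR\Theta X,X\ran+2\lan\hS X,u\ran+\lan\hR u,u\ran=\lan\hR v,v\ran .
$$
Hence \eqref{square} holds with $\rho\wedge\rho_k$ in place of $\rho$, for a localizing sequence $\rho_k\ge\tau$. Let $k\to\infty$. On the left use dominated convergence, since $P$ is bounded and $\sup_s|X(s)|^2$ is integrable. On the right use monotone convergence in the first case and dominated convergence in the second.
\end{proof}

\section{The Open-Loop Problem in a Hilbert Space}\label{sec:hilbert}

Let $u\in\cU[\tau,T]$, and let $X$ and $(Y,Z)$ solve \eqref{state} and \eqref{adjoint}. We call $(X,u,Y,Z)$ an {\it extremal} at $(\tau,\xi)$ if
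\begin{equation}\label{stat}
B^\top Y+D^\top Z+SX+Ru=0\quad\text{on }[\tau,T].
\end{equation}

\begin{proposition}\label{prop:open}
Let {\rm(A1)--(A2)} and \eqref{UC} hold. At each $(\tau,\xi)\in\cD$ there is exactly one extremal $(X,u,Y,Z)$. Its component $u$ is the unique optimal control, and
\begin{equation}\label{bound}
\E\Big[|Y(\tau)|^2+\int_\tau^T\big(|X|^2+|u|^2\big)ds\Big]\le K\,\E|\xi|^2 .
\end{equation}
If $(X',u',Y',Z')$ is the extremal at $(\tau,\xi')$, then
\begin{equation}\label{sym}
V(\tau,\xi)=\E\lan Y(\tau),\xi\ran,\qquad \E\lan Y(\tau),\xi'\ran=\E\lan Y'(\tau),\xi\ran .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\tau$. For arbitrary $(\xi,u)$ and $(\xi',u')$, with states $X$ and $X'$, set
$$
\cB(\xi,u;\xi',u')=\E\Big[\lan GX(T),X'(T)\ran+\int_\tau^T\big(\lan QX+S^\top u,X'\ran+\lan SX+Ru,u'\ran\big)ds\Big].
$$
This is a symmetric bilinear form with $\cB(\xi,u;\xi,u)=J(\tau,\xi;u)$, and its norm is at most $K$ by Lemma \ref{lem:std}(ii). It\^o's formula for $\lan Y,X'\ran$ gives
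\begin{equation}\label{dual}
\cB(\xi,u;\xi',u')=\E\lan Y(\tau),\xi'\ran+\E\int_\tau^T\lan B^\top Y+D^\top Z+SX+Ru,u'\ran ds .
\end{equation}
Here the local martingale has mean zero because, by Lemma \ref{lem:std}(ii), all the other terms in It\^o's formula are dominated by an integrable random variable.

Extending $v\in\cU[\tau,T]$ by zero to $[0,T]$, we see from \eqref{UC} that $\cB(0,v;0,v)\ge\delta\|v\|^2$. So $\cB(0,\cdot\,;0,\cdot)$ is an equivalent inner product on $\cU[\tau,T]$. By the Riesz theorem, exactly one $u$ satisfies
$$
\cB(0,u;0,v)=-\cB(\xi,0;0,v),\qquad\forall v\in\cU[\tau,T].
$$
This condition says that $\cB(\xi,u;0,\cdot)=0$, which by \eqref{dual} is \eqref{stat}. It implies $J(\tau,\xi;u+v)=J(\tau,\xi;u)+J(\tau,0;v)$, so $u$ is the unique minimizer. Taking $v=u$ gives $\delta\|u\|\le K(\E|\xi|^2)^{1/2}$, and \eqref{bound} follows from Lemma \ref{lem:std}(ii). Finally, \eqref{sym} follows from \eqref{dual}, \eqref{stat}, and the symmetry of $\cB$.
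\end{proof}

Let $\BX,\BU,\BY,\BZ$ be the matrix processes whose $i$th columns form the extremal at $(0,e_i)$. Equations \eqref{state}, \eqref{adjoint}, and \eqref{stat} are linear, and bounded $\cF_\tau$-measurable factors commute with integrals over $[\tau,T]$. Hence, for every stopping time $\tau\le T$ and every bounded $\cF_\tau$-measurable vector $\eta$,
\begin{equation}\label{restart}
(\BX\eta,\BU\eta,\BY\eta,\BZ\eta)\big|_{[\tau,T]}\ \text{ is the extremal at }(\tau,\BX(\tau)\eta).
\end{equation}

\section{Solvability of the Riccati Equation and the Optimal Feedback}\label{sec:main}

\begin{definition}\label{def}
An adapted $\dbS^n\times\dbS^n$-valued solution $(P,\Lambda)$ of \eqref{SRE} is {\it strongly regular} if $P$ is bounded and continuous, $\E\int_0^T|\Lambda|^2dt<\infty$, and $\hR\ge\lambda I_m$ for some constant $\lambda>0$. Its {\it gain} $\Theta=-\hR^{-1}\hS$ is then square-integrable. By Lemma \ref{lem:std}(i), the {\it closed-loop system}
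\begin{equation}\label{closed}
dX=(A+B\Theta)X\,ds+(C+D\Theta)X\,dW,\qquad X(\tau)=\xi,
\end{equation}
has a unique continuous adapted solution. We call $(P,\Lambda)$ {\it admissible} if $\Theta X\in\cU[0,T]$ whenever $\tau=0$ and $\xi\in\dbR^n$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let {\rm(A1)--(A2)} and \eqref{UC} hold.
\begin{enumerate}[\rm(i)]
\item The SRE \eqref{SRE} has a strongly regular solution $(P,\Lambda)$ with $R+D^\top PD\ge\delta I_m$, where $\delta$ is the constant in \eqref{UC}, for which the following two statements hold.
\item At every $(\tau,\xi)\in\cD$, Problem {\rm(SLQ)} has a unique optimal control. It is given by
$$
u^*=\Theta X^*,\qquad\Theta=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC+D^\top\Lambda+S),
$$
where $X^*$ is the solution of \eqref{closed}. In particular, $(P,\Lambda)$ is admissible. The control $u^*$ also minimizes $\E[L(\tau,\xi;u)\,|\,\cF_\tau]$ almost surely, and the minimum is $\lan P(\tau)\xi,\xi\ran$.
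\item Every strongly regular solution $(P',\Lambda')$ satisfies $P'\le P$. If it is admissible, then $(P',\Lambda')=(P,\Lambda)$.
\end{enumerate}
\end{theorem}

The proof is given at the end of the section, and its hypotheses are assumed until then. The first step is the main one.

\begin{theorem}\label{thm:inv}
Almost surely, $\BX(t)$ is invertible for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
The process $\mu(t)=\min_{|x|=1}|\BX(t)x|$ is continuous and adapted, with $\mu(0)=1$. Put
$$
\tau_k=\inf\{t:\mu(t)\le1/k\}\wedge T,\qquad\theta=\inf\{t:\mu(t)=0\}\wedge T .
$$
Then $\tau_k\uparrow\theta$, and $\BX(\tau_k)^{-1}$ exists and is bounded for each $k$. By \eqref{restart}, the $i$th columns of $\BX_k=\BX\,\BX(\tau_k)^{-1}$ and $\BU_k=\BU\,\BX(\tau_k)^{-1}$ form the optimal pair at $(\tau_k,e_i)$. With $b_k=A\BX_k+B\BU_k$ and $\sigma_k=C\BX_k+D\BU_k$, the state equation and \eqref{bound} give
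\begin{equation}\label{ratio}
\BX(\theta)\BX(\tau_k)^{-1}=I_n+\int_{\tau_k}^\theta b_k\,ds+\int_{\tau_k}^\theta\sigma_k\,dW,
\qquad\E\int_{\tau_k}^\theta\big(|b_k|^2+|\sigma_k|^2\big)ds\le K,
\end{equation}
where $K$ does not depend on $k$.

Let $H$ be the orthogonal projection onto the orthogonal complement of the range of $\BX(\theta)$. It is $\cF_T$-measurable, being the limit of $(I_n+j\BX(\theta)\BX(\theta)^\top)^{-1}$ as $j\to\infty$, and $|H|^2\le n$. Write $H=\E H+\int_0^Th\,dW$ by Lemma \ref{lem:std}(iii). Take the inner product of the identity in \eqref{ratio} with $H$, and then expectations. Since $H^\top\BX(\theta)=0$, the It\^o isometry gives
$$
0=\E\tr H+\E\int_{\tau_k}^\theta\big(\lan H,b_k\ran+\lan h,\sigma_k\ran\big)ds .
$$
By the Cauchy--Schwarz inequality and dominated convergence,
$$
(\E\tr H)^2\le K\,\E\int_{\tau_k}^\theta\big(n+|h|^2\big)ds\longrightarrow0\qquad(k\to\infty).
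$$
Thus $H=0$, that is, $\mu(\theta)>0$ a.s. By the definition of $\theta$, the process $\mu$ has no zero in $[0,T]$.
\end{proof}

\begin{remark}
The stopping times $\tau_k$ are used in \cite{Du}. A matrix annihilating $\BX(\theta)$ appears in \cite{SXY}, where it is added to the terminal weight of an auxiliary problem. The argument above may be viewed as a matrix counterpart of an idea of Delbaen and Schachermayer \cite{DS}: if a nonnegative square-integrable martingale reaches zero at a time announced by $\tau_k$, then its conditional second moments, normalized at $\tau_k$, blow up.
\end{remark}

We may now define
$$
P=\BY\BX^{-1},\qquad\Theta=\BU\BX^{-1}.
$$
Since $\BX^{-1}$ is continuous, $P$ is continuous and $\int_0^T|\Theta|^2dt<\infty$ a.s.

\begin{lemma}\label{lem:P}
Every extremal satisfies $u=\Theta X$ and $Y=PX$. The process $P$ is bounded and symmetric, and
\begin{equation}\label{value}
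V(\tau,\xi)=\E\lan P(\tau)\xi,\xi\ran,\qquad\forall(\tau,\xi)\in\cD .
\end{equation}
Moreover, there is a process $\Lambda$ such that $(P,\Lambda,\Theta)$ solves \eqref{SRE2}.
\end{lemma}

\begin{proof}
Let $(X,u,Y,Z)$ be the extremal at $(\tau,\xi)$, and put $\eta=\BX(\tau)^{-1}\xi$ and $\Gamma_j=\{|\eta|\le j\}\in\cF_\tau$. Both $(X,u,Y,Z){\bf1}_{\Gamma_j}$ and $(\BX\eta,\BU\eta,\BY\eta,\BZ\eta){\bf1}_{\Gamma_j}$ are extremals at $(\tau,\xi{\bf1}_{\Gamma_j})$, so they coincide. Letting $j\to\infty$ gives $u=\Theta X$ and $Y=PX$.

In particular $Y(\tau)=P(\tau)\xi$, and \eqref{value} follows from \eqref{sym}. Next take $\tau=t$ deterministic, $\xi={\bf1}_\Gamma e_i$ with $\Gamma\in\cF_t$, and $\xi'=e_j$. Then \eqref{bound} and \eqref{sym} give
$$
\E\big[{\bf1}_\Gamma|P(t)e_i|^2\big]\le K\,\dbP(\Gamma),\qquad\E[{\bf1}_\Gamma P_{ji}(t)]=\E[{\bf1}_\Gamma P_{ij}(t)] .
$$
As $\Gamma$ is arbitrary and $P$ is continuous, $|P|\le K$ and $P=P^\top$ on $[0,T]$ a.s.

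Inversion is smooth on the open set of invertible matrices, so $P$ is an It\^o process. Write $dP=F\,dt+\Lambda\,dW$, where $\int_0^T(|F|+|\Lambda|^2)dt<\infty$ a.s. Since $P$ is symmetric, so is $\Lambda$. Apply the product rule to $\BY=P\BX$, compare with \eqref{adjoint}, and multiply on the right by $\BX^{-1}$. The $dW$ terms and the $dt$ terms give, respectively,
\begin{align*}
\BZ\BX^{-1}&=\Lambda+P(C+D\Theta),\\
-F&=P(A+B\Theta)+\Lambda(C+D\Theta)+A^\top P+C^\top\BZ\BX^{-1}+Q+S^\top\Theta=\hQ+\hS^\top\Theta .
\end{align*}
In the same way, \eqref{stat} becomes
$$
0=B^\top P+D^\top\BZ\BX^{-1}+S+R\Theta=\hS+\hR\Theta .
$$
Hence $F=\Theta^\top\hR\Theta-\hQ$. Finally, $P(T)=G$ because $\BY(T)=G\BX(T)$.
\end{proof}

Condition \eqref{UC} bounds the cost from below in terms of $u$, while \eqref{square} expresses it in terms of $v=u-\Theta X$. In \cite[Lemma 6.6]{SXY} this identity yields $\hR\ge0$, and a family of perturbed problems then improves the bound. We obtain the full bound at once by choosing $v$ much larger than $\Theta X$ wherever $v\ne0$.

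\begin{lemma}\label{lem:pos}
$\hR\ge\delta I_m$.
\end{lemma}

\begin{proof}
Fix a unit vector $e\in\dbR^m$ and $\varepsilon\in(0,1)$, and let
$$
\cE=\big\{(s,\omega):\lan\hR e,e\ran<(1-\varepsilon)^2\delta\big\}.
$$
By Lemma \ref{lem:std}(i), the state equation with $X(0)=0$ and the feedback
$$
u=\Theta X+v,\qquad v={\bf1}_\cE\big(1+\varepsilon^{-1}|\Theta X|\big)e,
$$
has a continuous solution on $[0,T]$. In particular $\int_0^T|u|^2ds<\infty$ a.s. We have $|\Theta X|\le\varepsilon|v|$ on $\cE$ and $v=0$ off $\cE$. So $|u|\ge(1-\varepsilon)|v|$ everywhere.

Let $\rho_k=\inf\{t:\int_0^t|u|^2ds\ge k\}\wedge T$. Then $u$ and $v$ are square-integrable on $[0,\rho_k]$, and $X(\rho_k)$ is square-integrable by Lemma \ref{lem:std}(ii). Let $u_k\in\cU[0,T]$ equal $u$ up to $\rho_k$, and the optimal control at $(\rho_k,X(\rho_k))$ afterwards. By \eqref{UC}, \eqref{value}, and Lemma \ref{lem:square},
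\begin{align*}
(1-\varepsilon)^2\delta\,\E\int_0^{\rho_k}|v|^2ds
&\le\delta\|u_k\|^2\le J(0,0;u_k)\\
&=\E\Big[\int_0^{\rho_k}\ell(X,u)ds+\lan P(\rho_k)X(\rho_k),X(\rho_k)\ran\Big]
=\E\int_0^{\rho_k}\lan\hR e,e\ran|v|^2ds .
\end{align*}
Since $|v|\ge1$ on $\cE$ and $v=0$ off $\cE$, the set $\cE\cap\{s\le\rho_k\}$ must be $dt\otimes d\dbP$-null. As $\rho_k\uparrow T$, the set $\cE$ is null. To finish, let $e$ run through a countable dense set of unit vectors and let $\varepsilon\downarrow0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Lemmas \ref{lem:P} and \ref{lem:pos}, $\Theta=-\hR^{-1}\hS$ and $(P,\Lambda)$ solves \eqref{SRE}. Only the square-integrability of $\Lambda$ is missing. Choose a constant $c$ such that $\bar P=P+cI_n\ge0$. The inner product of two positive semi-definite matrices is nonnegative, and $|\hQ|\le K(1+|\Lambda|)$. So the drift of the bounded process $|\bar P|^2$ satisfies
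$$
|\Lambda|^2+2\lan\bar P,\Theta^\top\hR\Theta\ran-2\lan\bar P,\hQ\ran\ge\tfrac12|\Lambda|^2-K .
$$
Taking expectations along a localizing sequence gives $\E\int_0^T|\Lambda|^2dt\le K$.

(ii) Proposition \ref{prop:open} gives a unique optimal pair $(X^*,u^*)$, and $u^*=\Theta X^*$ by Lemma \ref{lem:P}. Thus $X^*$ is the solution of \eqref{closed}. Now let $(P',\Lambda')$ be any strongly regular solution, with corresponding $\hR'$ and gain $\Theta'$. Apply Lemma \ref{lem:square} with $\rho=T$ to $({\bf1}_\Gamma\xi,{\bf1}_\Gamma u)$, for arbitrary $\Gamma\in\cF_\tau$. We obtain, for all $u\in\cU[\tau,T]$,
\begin{equation}\label{verify}
\E[L(\tau,\xi;u)\,|\,\cF_\tau]=\lan P'(\tau)\xi,\xi\ran
+\E\Big[\int_\tau^T\lan\hR'(u-\Theta'X),u-\Theta'X\ran ds\Bigm|\cF_\tau\Big].
\end{equation}
The choice $(P',\Lambda')=(P,\Lambda)$ proves the last assertion of (ii).

(iii) Taking $u=u^*$ in \eqref{verify} gives, for all $(\tau,\xi)\in\cD$,
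\begin{equation}\label{gap}
\lan[P(\tau)-P'(\tau)]\xi,\xi\ran
=\E\Big[\int_\tau^T\lan\hR'(\Theta-\Theta')X^*,(\Theta-\Theta')X^*\ran ds\Bigm|\cF_\tau\Big]\ge0 .
\end{equation}
Hence $P'\le P$. Suppose that $(P',\Lambda')$ is admissible. Its closed-loop control from $(0,e_i)$ lies in $\cU[0,T]$ and makes the last term of \eqref{verify} vanish, so it is the optimal control. Therefore $\BU=\Theta'\BX$, that is, $\Theta'=\Theta$. Now \eqref{gap} gives $P'=P$, and comparing martingale parts gives $\Lambda'=\Lambda$.
\end{proof}

\begin{remark}
The classical uniqueness of nonnegative solutions \cite{Tang03} is contained in (iii). Assume \eqref{standard}, and let $(P',\Lambda')$ be strongly regular with $P'\ge0$. Let $u$ be its closed-loop control from $(0,x)$, and define $\rho_k$ as in Lemma \ref{lem:pos}. Lemma \ref{lem:square}, applied to $u{\bf1}_{[0,\rho_k]}$, gives $\delta\,\E\int_0^{\rho_k}|u|^2ds\le\lan P'(0)x,x\ran$ for all $k$. So $(P',\Lambda')$ is admissible.
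\end{remark}

\section{An Example with Two Solutions}\label{sec:example}

The following example shows that admissibility cannot be dropped from Theorem \ref{thm:main}(iii). It is not used in the proof of that theorem. The martingale $M$ below is a familiar tool for counterexamples; compare \cite[Example 6.2]{LWZ}. In mean-variance hedging, \v Cern\'y and Kallsen \cite{CK} found a related situation, in which a natural candidate is not optimal for lack of integrability.

\begin{example}\label{ex}
Let $\zeta$ be the first exit time of $\int_0^t(T-s)^{-1/2}dW(s)$ from $(-9,1)$. The quadratic variation of this integral tends to infinity as $t\uparrow T$, so $\zeta<T$ a.s. Put
$$
\varphi(s)=(T-s)^{-1/2}{\bf1}_{\{s<\zeta\}},\qquad M(t)=\int_0^t\varphi\,dW .
$$
Then $M$ is a bounded martingale, $M(T)\in\{-9,1\}$, and $\E\int_0^T\varphi^2ds<\infty$. Take $n=m=1$, $A=B=C=Q=S=0$, $D=1$, and
$$
R(t)=r(M(t)),\quad r(x)=\begin{cases}2,&x<0,\\0,&x\ge0,\end{cases}
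\qquad G=\begin{cases}-1,&M(T)=-9,\\3,&M(T)=1.\end{cases}
$$
Assumptions (A1)--(A2) hold. For $0\le\varepsilon<\frac12$, the SRE with $R-\varepsilon$ in place of $R$ is
\begin{equation}\label{exSRE}
dP=\frac{\Lambda^2}{R-\varepsilon+P}\,dt+\Lambda\,dW,\qquad P(T)=G .
\end{equation}

For $a\ge\frac12$, let $p$ be the continuous function on $[-9,1]$ with
$$
p(-9)=-1,\qquad p(0)=a,\qquad p(1)=3,
$$
such that $1/(2-\varepsilon+p)$ is affine on $[-9,0]$ and $1/(p-\varepsilon)$ is affine on $[0,1]$. Checking the endpoints and differentiating twice, we find
$$
r-\varepsilon+p\ge\tfrac12-\varepsilon>0,\qquad\tfrac12p''=\frac{(p')^2}{r-\varepsilon+p}\quad(x\ne0).
$$
The jump of $p'$ at the origin is
$$
f(a,\varepsilon)=p'(0+)-p'(0-)=\frac{(3-a)(a-\varepsilon)}{3-\varepsilon}-\frac{(a+1)(a+2-\varepsilon)}{9(1-\varepsilon)} .
$$
Suppose that $f(a,\varepsilon)=0$. Then $p'$ is Lipschitz, so It\^o's formula applies to $p(M)$, by the It\^o--Tanaka and occupation time formulas \cite[Chapter VI, \S1]{RY}. It shows that
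$$
P=p(M),\qquad\Lambda=p'(M)\varphi
$$
is a strongly regular solution of \eqref{exSRE}, with $P(0)=a$.

{\it The SRE has two solutions.} For $\varepsilon=0$,
$$
f(a,0)=\tfrac29(1-a)(2a-1).
$$
So \eqref{SRE} has one strongly regular solution with $P(0)=1$ and another with $P(0)=\frac12$. Both satisfy $R+P\ge\frac12$.

{\it The cost is uniformly convex.} We have $f(\frac34,0)>0>f(2,0)$. By continuity, $f(\frac34,\delta)>0>f(2,\delta)$ for some $\delta\in(0,\frac12)$, and then $f(a,\delta)=0$ for some $a\in(\frac34,2)$. Thus \eqref{exSRE} with $\varepsilon=\delta$ has a strongly regular solution. Lemma \ref{lem:square}, applied to the problem with weight $R-\delta$, gives
$$
J(0,0;u)-\delta\|u\|^2\ge0,\qquad\forall u\in\cU[0,T].
$$
This is \eqref{UC}.

All the hypotheses of Theorem \ref{thm:main} therefore hold. The solution with $P(0)=\frac12$ is not the largest one, so by part (iii) it is not admissible.
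\end{example}

\section{Concluding Remarks}\label{sec:remarks}

Uniform convexity entered the proof twice. In Proposition \ref{prop:open} it gave the optimal controls and their $L^2$-bound, from which the invertibility of $\BX$ followed. In Lemma \ref{lem:pos} it gave the lower bound for $\hR$. Continuity of paths is essential in Theorem \ref{thm:inv}, since it lets us approach $\theta$ by times at which $\BX$ is invertible. With jumps, $\BX$ can become singular \cite[Example 1.2]{DWXZ}, and our argument does not cover that setting.

The proof applies equally to a $d$-dimensional Brownian motion with diffusion term $\sum_{i=1}^d(C_iX+D_iu)dW_i$, the case stated in \cite[Section 9]{SXY}. The processes $Z$, $\Lambda$, $\sigma_k$, and $h$ then have $d$ components, and
\begin{gather*}
\hQ=PA+A^\top P+\sum_{i=1}^d\big(C_i^\top PC_i+\Lambda_iC_i+C_i^\top\Lambda_i\big)+Q,\\
\hS=B^\top P+\sum_{i=1}^dD_i^\top(PC_i+\Lambda_i)+S,\qquad\hR=R+\sum_{i=1}^dD_i^\top PD_i .
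\end{gather*}
In Sections \ref{sec:pre}--\ref{sec:main}, each stochastic integral and each product of two diffusion-related terms is summed over $i$. No other change is needed.

\end{document}
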